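\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
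\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{The Risk and Capacity of Additive Isotonic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive isotonic models (AIMs) describe a response as a sum of monotone functions of the predictors, and their least squares fit needs no tuning parameter. With one predictor, this fit has an exact finite-sample theory. In this paper, we develop such a theory for any number $p$ of predictors. We show that fitting monotone functions of independent irrelevant predictors is \emph{equal in distribution} to an analysis of variance whose factor levels are the cycles of random permutations. For independent predictors, this gives an oracle inequality with leading constant one. It holds for every $p$ and sample size $n$, needs no bound on the functions, and charges each component only its univariate price. An extension covers dependent predictors and data-driven choices of the support and the monotonicity directions. We also find the exact capacity of AIMs with independent predictors. They begin to fit every response near $n=p\log n$, and random binary labels near $n=2p\log n$. Both transitions are located to within $o(\sqrt n)$ and have Gaussian profiles.
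\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Additive isotonic models} (AIMs) of the form
\begin{equation}
y=\sum_{j=1}^p f_j(x_j)+\epsilon ,
\end{equation}
with monotone $f_j$, were proposed by Bacchetti \cite{bacc89} as an interpretable alternative to linear models. Given $n$ samples, and taking all $f_j$ nondecreasing for the moment, the least squares fit is the Euclidean projection
\begin{equation}
\label{eq:lse}
\hat{\bmu}=P_{\cC}(\y),\qquad \cC=\cM(\x^1)+\cdots+\cM(\x^p).
\end{equation}
Here $\cM(\x^j)\subset\R^n$ is the cone of vectors that are nondecreasing in the $j$-th predictor. To use this fit in high dimension, Chen and Banerjee \cite{chba17} introduced \emph{sparse linear isotonic models} (SLIMs). They first estimate sparse coefficients, which select the predictors and their directions, and then solve a standardized version of \eqref{eq:lse}. Their statistical guarantee concerns the first step. Two questions about the second step remain: how accurate is it, and how many monotone functions can $n$ samples support?

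For $p=1$ the picture is complete. On pure noise the fit uses $H_n=1+\frac12+\cdots+\frac1n$ degrees of freedom on average, and it adapts to a signal with $k$ constant pieces at a cost of about $k\log(n/k)$. These costs need not add up over predictors, since $\cM(\x)+\cM(-\x)$ is already all of $\R^n$. Independence does not prevent cancellation either. When $p\gg\sqrt n$, some sample is likely to be the largest in one predictor and the smallest in another. Two arbitrarily large monotone components can then cancel on the data, so no restricted eigenvalue condition holds on the cones.

We get around this obstacle with an exact identity. For every convex objective, minimizing over independent random monotone cones is equal in distribution to minimizing over certain random \emph{linear subspaces} (Theorem \ref{thm:identity}). We highlight three consequences.

Firstly, for independent predictors, any regression function $f$, and all $n$ and $p$,
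\begin{equation}
\label{eq:oracle}
\frac1n\E\|\hat{\bmu}-\bmu\|^2\le\inf_g\Big\{\E\big(g(\x)-f(\x)\big)^2+\frac{\sigma^2}{n}\sum_{j=1}^p k_j\log\Big(1+\frac{2n}{k_j}\Big)\Big\}.
\end{equation}
Here $\mu_i=f(\x_i)$, and the infimum is over sums $g=\sum_j g_j$ in which $g_j$ is nondecreasing and takes $k_j$ values (Theorem \ref{thm:oracle}). The noise needs only a finite variance $\sigma^2$. Secondly, a similar inequality holds for dependent predictors, for directions and supports chosen from the data, and under further convex constraints such as those of SLIM (Theorem \ref{thm:general}). Thirdly, we obtain the limit law of the degrees of freedom up to saturation (Theorem \ref{thm:rank}). It shows that $\cC$ becomes all of $\R^n$ in a Gaussian window of width $\sqrt n$ around an explicit curve
\[
n=p(\log n+\gamma-1)-\frac{p^2}{2n}-\cdots,
\]
where $\gamma$ is Euler's constant (Theorem \ref{thm:capacity}).

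We use the following notation. The design $\bX\in\R^{n\times p}$ has rows $\x_i$ and columns $\x^j$. We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, $[n]=\{1,\dots,n\}$ and $(m)_k=m(m-1)\cdots(m-k+1)$. The letters $c,C$ denote positive absolute constants. Section \ref{sec:rel} discusses earlier work and Section \ref{sec:overview} describes the random subspaces. Section \ref{sec:analysis} contains the results and proofs, Section \ref{sec:num} gives two worked examples, and Section \ref{sec:conc} concludes.

\section{Related Work}
\label{sec:rel}
For fixed $p$ and smooth, strictly monotone components, \cite{mayu07} showed that each fitted component behaves asymptotically as if the others were known. Lattice designs are treated in \cite{guse18,ren26}, and \cite{guse18} anticipate that univariate risk bounds carry over to many other designs. \cite{hawe18} proved an oracle inequality for one shape-constrained component under an entropy condition on the rest. High-dimensional work mostly relies on penalties \cite{fame12,tazh19}. Degrees of freedom were used for model selection in AIMs by \cite{meye13,rued13}. For $p=1$, adaptive bounds are due to \cite{zhan02,chgs15}, the leading constant one to \cite{bell18}, and the extension to exchangeable noise to \cite{sogp19}. We know of no earlier bound like \eqref{eq:oracle} for the estimator \eqref{eq:lse} under random design with $p>1$.

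The link between convex minorants and permutation cycles goes back to Sparre Andersen \cite{ande54} and to Spitzer and Bohnenblust \cite{spit56}. It is the case of Theorem \ref{thm:identity} with one cone and Euclidean loss, and our proof uses the same cycle lemma. Counts of projections onto chambers of general hyperplane arrangements appear in \cite{klsw11,kabl23}, and intersections of Weyl chambers with subspaces in general position in \cite{kavz17}. The form given here allows degenerate objectives. This is what makes it applicable to sums of cones, where general position fails.

Our capacity theorem is an analogue of the results of Wendel \cite{wend62} and Cover \cite{cove65} for linear models. Phase transitions are known for randomly \emph{rotated} cones \cite{almt14,mctr13}. They would suggest the threshold $n=p(H_n-1)$, which turns out to be off by far more than the width of the window. Gaussian universality for empirical risk minimization \cite{mosa22} controls the training error up to $o(1)$, so it does not decide exact interpolation. Our rank computation follows the strategy developed for random XOR equations \cite{duma02,piso16}, which passes to a core and then counts kernel vectors modulo two. The moment identities for the size of the core are in the spirit of \cite{ball86}.

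\section{Overview of the Random Factor Representation}
\label{sec:overview}
For a permutation $\pi$ of $[n]$, let $\Fix(\pi)$ be the space of vectors that are constant on each cycle of $\pi$. It is the model space of a categorical factor whose levels are the cycles. For independent uniform permutations $\pi_1,\dots,\pi_p$, put
\begin{equation}
\label{eq:V}
\cV=\Fix(\pi_1)+\cdots+\Fix(\pi_p),\qquad R=\dim\cV .
\end{equation}
Suppose that the predictors are continuous and independent of each other and of $\y$. We will show that
\begin{equation}
\label{eq:null}
\big(\y,P_{\cC}(\y)\big)\ \stackrel{d}{=}\ \big(\y,P_{\cV}(\y)\big).
\end{equation}
In other words, Algorithm \ref{alg:anova} samples the AIM fit exactly, although it imposes no inequality constraint.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Sampling the AIM fit on irrelevant predictors}
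\label{alg:anova}
\begin{algorithmic}[1]
\REQUIRE Response $\y\in\R^n$, number of predictors $p$
\ENSURE A vector distributed as $P_{\cC}(\y)$
\STATE Draw independent uniform permutations $\pi_1,\dots,\pi_p$ of $[n]$
\STATE Form the indicator vector of every cycle of every $\pi_j$
\STATE \textbf{Return} the ordinary least squares fit of $\y$ on these indicators
\end{algorithmic}
\end{algorithm}

The gain is that dimensions of subspaces are subadditive. A relevant predictor is not independent of $\y$, but inside each constant piece of a comparison function $g_j$, its order is uniform and independent of the noise. Applying the identity piece by piece gives the risk bounds. For the capacity, \eqref{eq:null} reduces exact interpolation to the event $R=n$, which is a question about the rank of a random zero-one matrix.

We will use the following standard fact. For $S\subset[n]$, let $\pi|_S$ be obtained by erasing the elements outside $S$ from the cycles of $\pi$.
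\begin{itemize}
\item[(\textbf{F})] If $\pi$ is uniform, then $\pi|_S$ is uniform and independent of the collection of cycles disjoint from $S$. The number of these cycles is a sum of independent Bernoulli$(1/i)$ variables, $|S|<i\le n$.
\end{itemize}
To see this, build $\pi$ one element at a time, starting with those of $S$. The $i$-th element either opens a cycle or is inserted after an earlier element, with all $i$ options equally likely.

\section{Theoretical Analysis}
\label{sec:analysis}
Each result below states which of the following assumptions it uses.
\begin{itemize}
\item[(\textbf{A1})] The rows of $\bX$ are i.i.d.\ copies of $\x$, and each $x_j$ has a continuous distribution function.
\item[(\textbf{A2})] The predictors $x_1,\dots,x_p$ are independent.
\item[(\textbf{A3})] $\y=\bmu+\beps$ with $\mu_i=f(\x_i)$, where $\beps$ is independent of $\bX$ and $\E[\beps\beps^T]\preceq\sigma^2\mathbf I$ for some $\sigma>0$.
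\end{itemize}
We call the noise \emph{sub-Gaussian} if $\E e^{\langle\bv,\beps\rangle}\le e^{\sigma^2\|\bv\|^2/2}$ for all $\bv$.

\subsection{From Cones to Subspaces}
Let a finite set $I$ be divided into blocks. Give the blocks independent uniform linear orders, and let $\cK\subset\R^I$ be the cone of vectors that are nondecreasing within each block. Also give the blocks independent uniform permutations, and let $\cL\subset\R^I$ be the space of vectors that are constant on each cycle.

\begin{theo}
\label{thm:identity}
Let $F:\R^I\to(-\infty,\infty]$ be convex and lower semicontinuous with $F(\mathbf 0)<\infty$. Let $\z^*(\cS)$ be the minimizer of $F$ over $\cS$ with the smallest norm, and set $\z^*(\cS)=\infty$ if there is no minimizer. Then $\z^*(\cK)$ and $\z^*(\cL)$ have the same distribution.
\end{theo}
\begin{proof}
First let $F$ be continuously differentiable and strongly convex, and consider $F+\langle\bw,\cdot\rangle$. For a partition $\cP$ of $I$ that refines the blocks, let $\cL_{\cP}$ be the space of vectors constant on its parts. Let $\z_{\cP}$ be the minimizer over $\cL_{\cP}$, and put $\br_{\cP}=\nabla F(\z_{\cP})+\bw$. The entries of $\br_{\cP}$ sum to zero over each part. Call $\bw$ \emph{generic} if, for every $\cP$,
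\begin{itemize}
\item[(a)] $\z_{\cP}$ takes different values on different parts, and
\item[(b)] $\br_{\cP}$ has a nonzero sum over every nonempty proper subset of a part.
\end{itemize}
The map $\bw\mapsto(\z_{\cP},\br_{\cP})$ is a homeomorphism onto $\cL_{\cP}\times\cL_{\cP}^{\perp}$, with inverse $(\z,\br)\mapsto\br-\nabla F(\z)$. Conditions (a) and (b) exclude finitely many hyperplanes of that space. Hence the generic $\bw$ form an open dense set.

Fix a generic $\bw$ and a partition $\cP$. We count the orders for which the level sets, within blocks, of the minimizer over $\cK$ are the parts of $\cP$. Such a minimizer can be moved slightly in any direction of $\cL_{\cP}$ without leaving $\cK$, so it equals $\z_{\cP}$. By (a) and the optimality conditions, an order is counted exactly when
\begin{itemize}
\item[(i)] the parts of each block are consecutive and sorted by the values of $\z_{\cP}$, and
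\item[(ii)] $\br_{\cP}$ has a nonnegative sum over every terminal segment of every part.
\end{itemize}
Condition (i) fixes the order of the parts. By (b), any arrangement of a part has distinct partial sums. So exactly one of its cyclic shifts satisfies (ii), namely the one that starts just after the largest partial sum. The count is therefore $\prod_{B\in\cP}(|B|-1)!$. This is also the number of permutations whose cycles are the parts of $\cP$, which proves the claim for generic $\bw$. Minimizers depend continuously on $\bw$, so it also holds for $\bw=\mathbf 0$.

For general $F$, apply this to $F_\eta+\tau\|\cdot\|^2$, where $F_\eta(\z)=\min_{\bu}\{F(\bu)+\|\z-\bu\|^2/\eta\}$. This Moreau envelope is convex and continuously differentiable, and it increases to $F$ as $\eta\downarrow0$. On a closed convex set $\cS\ni\mathbf 0$, the minimizer therefore converges to the minimizer $\z_\tau$ of $F+\tau\|\cdot\|^2$. As $\tau\downarrow0$, every limit point of $\z_\tau$ minimizes $F$ on $\cS$, and $\|\z_\tau\|$ never exceeds the norm of any such minimizer. Thus $\z_\tau\to\z^*(\cS)$ in $\R^I\cup\{\infty\}$. Equality in distribution passes to these limits.
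\end{proof}

\noindent\textbf{Remark:} Taking $p$ blocks of size $n$ and $F=\|\y-\sum_j\z^j\|^2$ gives \eqref{eq:null}. The theorem applies equally to logistic or quantile loss, to convex penalties, and to the constraints $\mathbf 1^T\z^j=0$, $\|\z^j\|\le\sqrt n$ of \cite{chba17}.

\subsection{Bounding the Risk}
\begin{theo}
\label{thm:oracle}
Under (\textbf{A1})--(\textbf{A3}), the estimator \eqref{eq:lse} satisfies \eqref{eq:oracle} for all $n$ and $p$.
\end{theo}

We set up the proof so that it also covers unknown directions and dependent predictors. For each $j$, fix a partition of $\R$ into $k_j$ intervals. It divides the samples into $k_j$ possibly empty blocks, according to the interval that contains $x_{ij}$. Let $\cT_j$ be the cone of vectors that are nondecreasing in $x_{ij}$ within each of these blocks. Let $\cG_j$ be the space of vectors constant on each of them. For a signed support $\ba\in\{-1,0,1\}^p$, define
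\[
\cC(\ba)=\sum_j a_j\cM(\x^j),\qquad \cT(\ba)=\sum_j a_j\cT_j,\qquad \cG(\ba)=\sum_j a_j\cG_j,
\]
\[
\Xi(\ba)=\|P_{\cT(\ba)}(\beps)\|^2,\qquad \Delta(\ba)=\sum_{j:\,a_j\ne0}k_j\log(1+2n/k_j).
\]
These cones are polyhedral, hence closed. Since $\cC(\ba)-\cG(\ba)\subset\cT(\ba)$, we have
\begin{equation}
\label{eq:cs}
\langle\beps,\bv-\g\rangle\le\sqrt{\Xi(\ba)}\,\|\bv-\g\|\qquad\text{for all }\bv\in\cC(\ba),\ \g\in\cG(\ba).
\end{equation}
The first lemma is the deterministic inequality of Bellec \cite{bell18}.

\begin{lemm}
\label{lem:det}
If $\cS\subset\cC(\ba)$ is closed and convex and $\g\in\cS\cap\cG(\ba)$, then
\[
\|P_{\cS}(\y)-\bmu\|^2\le\|\g-\bmu\|^2+\Xi(\ba).
\]
\end{lemm}
\begin{proof}
With $\bv=P_{\cS}(\y)$, the inequality $\langle\y-\bv,\g-\bv\rangle\le0$ rearranges to
\[
\|\bv-\bmu\|^2-\|\g-\bmu\|^2\le2\langle\beps,\bv-\g\rangle-\|\bv-\g\|^2.
\]
By \eqref{eq:cs}, the right side is at most $\Xi(\ba)$.
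\end{proof}

\begin{defn}
A law $Q$ on $\R^p$ is \emph{locally independent} if, given the intervals that contain the coordinates, the coordinates are independent and each has a continuous law that depends only on its own interval. For the law $P$ of $\x$, let $\kappa=\inf_Q\KL(P\|Q)$ over all locally independent $Q$.
\end{defn}
Under (\textbf{A1}) and (\textbf{A2}), $P$ is locally independent for every choice of partitions, so $\kappa=0$.

\begin{lemm}
\label{lem:xi}
Assume (\textbf{A3}), and let the rows of $\bX$ be i.i.d.\ from a locally independent law. Then $\E\,\Xi(\ba)\le\sigma^2\Delta(\ba)$. For sub-Gaussian noise and $0<t<\frac12$,
\[
\log\E e^{t\,\Xi(\ba)/\sigma^2}\le\frac{t}{1-2t}\,\Delta(\ba).
\]
\end{lemm}
\begin{proof}
Condition on $\beps$ and on the blocks. The orders within the blocks are then independent and uniform. Apply Theorem \ref{thm:identity} to $F=\|\beps-\sum_j a_j\z^j\|^2$. It shows that $\Xi(\ba)$ is distributed as $\|P_{\cV'}(\beps)\|^2$, where $\cV'$ is spanned by the cycle indicators of independent uniform permutations of the blocks with $a_j\ne0$. The space $\cV'$ is independent of $\beps$, and its dimension is at most the total number $N$ of cycles.

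By (\textbf{F}), given the blocks, $N$ is a sum of independent Bernoulli variables with mean $\sum_B H_{|B|}$. This mean is at most $\Delta(\ba)$, by $H_m\le\log(1+2m)$ and concavity. The first claim follows from $\E\|P_{\cV'}(\beps)\|^2\le\sigma^2\E\dim\cV'$.

For the second, write $e^{t\|\bv\|^2}=\E e^{\sqrt{2t}\langle\bw,\bv\rangle}$ with $\bw$ standard Gaussian, and integrate over $\beps$ first. With $\theta=(1-2t)^{-1/2}$, this gives
\[
\E e^{t\,\Xi(\ba)/\sigma^2}\le\E\theta^{N}\le e^{(\theta-1)\Delta(\ba)}.
\]
Finally, $\theta-1\le(\theta^2-1)/2=t/(1-2t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Given $g$, use the level sets of $g_j$ as the $j$-th partition. Apply Lemma \ref{lem:det} with $\ba=\mathbf 1$, $\cS=\cC$ and $\g=(g(\x_i))_{i\le n}$. Then take expectations and use Lemma \ref{lem:xi}.
\end{proof}

The exponential bound in Lemma \ref{lem:xi} pays for both selection and dependence.

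\begin{theo}
\label{thm:general}
Assume (\textbf{A1}) and (\textbf{A3}) with sub-Gaussian noise. For a nonempty $\cA\subset\{-1,0,1\}^p$, put $\Xi=\max_{\ba\in\cA}\Xi(\ba)$ and $\Delta=\max_{\ba\in\cA}\Delta(\ba)$. Simultaneously for all $\ba\in\cA$ and all nonempty closed convex $\cS\subset\cC(\ba)$,
\[
\|P_{\cS}(\y)-\bmu\|^2\le\inf_{\g\in\cS\cap\cG(\ba)}\|\g-\bmu\|^2+\Xi,
\]
and
\[
\E\,\Xi\le\sigma^2\Big(\sqrt{\Delta}+\sqrt{2n\kappa+2\log|\cA|}\Big)^2 .
\]
\end{theo}
\begin{proof}
The first statement is Lemma \ref{lem:det}. For locally independent $Q$, the Donsker--Varadhan inequality and Lemma \ref{lem:xi} give
\[
\frac{t\,\E\,\Xi}{\sigma^2}\le n\KL(P\|Q)+\log\sum_{\ba\in\cA}\E_Q e^{t\,\Xi(\ba)/\sigma^2}\le n\KL(P\|Q)+\log|\cA|+\frac{t\Delta}{1-2t}.
\]
Divide by $t$ and minimize over $Q$ and $t$.
\end{proof}

\noindent\textbf{Remark:} The set $\cS$ may depend on the data. In particular, it can be the set of standardized fits $\sum_j\hat\theta_j\z^j$ used in the second step of \cite{chba17}, for any first-step estimate with $\sign(\hat{\boldsymbol\theta})\in\cA$.

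To state rates, let $f=\sum_j f_j$ with $f_j$ monotone and $\omega_j=\sup f_j-\inf f_j<\infty$. Put
\[
\ell=\log(3n),\qquad r_n=\sum_j\big(\sigma^2\omega_j\ell/n\big)^{2/3}.
\]
Up to the logarithm, $r_n$ is the sum of the univariate minimax rates. Let $\hat{\bmu}_s$ be a least squares fit over all $\cC(\ba)$ with at most $s$ nonzero $a_j$. By risk we mean the left side of \eqref{eq:oracle}. None of the estimators is told the $\omega_j$.

\begin{coro}
\label{cor:rates}
Assume (\textbf{A1}) and (\textbf{A3}), with sub-Gaussian noise in (ii) and (iii).
\begin{itemize}
\item[(i)] Under (\textbf{A2}), if all $f_j$ are nondecreasing, the risk of $\hat{\bmu}$ is at most $C(r_n+\sigma^2p\ell/n)$.
\item[(ii)] Under (\textbf{A2}), if at most $s$ of the $f_j$ are nonzero, the risk of $\hat{\bmu}_s$ is at most $C(r_n+\sigma^2s\log(3np)/n)$.
\item[(iii)] Suppose that, after strictly increasing transformations of its coordinates, $\x$ has a density $\varphi$ on $(0,1)^p$ with finite Fisher information $J=4\int\|\nabla\sqrt\varphi\|^2$. Then the risk of $\hat{\bmu}_p$ is at most
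\[
C\Big(r_n+\sigma^2p\ell/n+\sigma^2J^{1/3}(p\ell/n)^{2/3}\Big).
\]
The same holds for $\hat{\bmu}$ if all $f_j$ are nondecreasing.
\end{itemize}
\end{coro}
\begin{proof}
Let $m_j=1+\lfloor(n\omega_j^2/(\sigma^2\ell))^{1/3}\rfloor$ and $h_j=\omega_j/m_j$. With independent $U_j$ uniform on $[0,1)$, set
\[
g_j=\inf f_j+h_j\big\lfloor(f_j-\inf f_j)/h_j+U_j\big\rfloor,
\]
or $g_j=f_j$ if $\omega_j=0$. Then $g_j$ has the same direction as $f_j$ and takes $k_j\le m_j+1$ values. At each $\x$, the errors $g_j-f_j$ are independent and centered, with variances at most $h_j^2$. Hence some realization of the $U_j$ satisfies
\[
\E\big(g(\x)-f(\x)\big)^2\le r_n,\qquad \frac{\sigma^2\ell}{n}\sum_j(k_j-2)_+\le r_n .
\]
Now (i) follows from Theorem \ref{thm:oracle}.

For (ii), use the level sets of the $g_j$ as partitions. Let $\cA$ consist of all $\ba$ with at most $2s$ nonzero entries, so that $|\cA|\le(2p+1)^{2s}$. Some $\ba\in\cA$ has $\hat{\bmu}_s\in\cC(\ba)$ and $\g\in\cG(\ba)$. From $\|\y-\hat{\bmu}_s\|\le\|\y-\g\|$ and \eqref{eq:cs},
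\[
\|\hat{\bmu}_s-\bmu\|^2-\|\g-\bmu\|^2\le2\sqrt\Xi\,\big(\|\hat{\bmu}_s-\bmu\|+\|\g-\bmu\|\big).
\]
Thus $\|\hat{\bmu}_s-\bmu\|\le\|\g-\bmu\|+2\sqrt\Xi$, and we apply the bound on $\E\,\Xi$ with $\kappa=0$.

For (iii), also cut each coordinate at the multiples of $1/m$, which adds at most $pm\ell$ to $\Delta$. Let $Q$ be uniform within each resulting box, with the same box probabilities as $P$. The logarithmic Sobolev inequality for a box with sides at most $1/m$ bounds the relative entropy of a density, with respect to the uniform law, by $C/m^2$ times its Fisher information. Summing over boxes gives $\kappa\le CJ/m^2$. Take $m=1+\lfloor(nJ/(p\ell))^{1/3}\rfloor$ and argue as in (ii), with $|\cA|=3^p$.
\end{proof}

\noindent\textbf{Remark:} Part (iii) covers transelliptical designs whose latent vector is $\tilde{\x}=\zeta\z$, with $\z\sim N(\mathbf 0,\mathbf\Sigma)$ for a correlation matrix $\mathbf\Sigma$ and an independent $\zeta>0$. Given $\zeta$, the $j$-th score in the coordinates $\arctan\tilde x_j$ is $2\tilde x_j-(1+\tilde x_j^2)(\mathbf\Sigma^{-1}\z)_j/\zeta$. Convexity of Fisher information then gives $J\le Cp\,\E[\zeta^2+\zeta^{-2}]/\lambda_{\min}(\mathbf\Sigma)$. This is finite for Gaussian designs and for Student designs with finite variance. With $\omega_j$, $\sigma$ and $1/\lambda_{\min}$ bounded, the risk is $O(p(\log n/n)^{2/3})$, whatever the largest eigenvalue of $\mathbf\Sigma$.

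\subsection{Counting the Degrees of Freedom}
We now determine the dimension $R$ in \eqref{eq:V}. For $p<n/e$, let $q$ be the root in $(1/e,1)$ of $q\log(1/q)=p/n$, and define
\begin{equation}
\label{eq:d}
d_{n,p}=n(1-q)+p\big(\log(nq)+\gamma-2\big).
\end{equation}
For $p=o(n)$, expansion and differentiation give
\begin{equation}
\label{eq:dexp}
d_{n,p}=p(\log n+\gamma-1)-\frac{p^2}{2n}+O\Big(\frac{p^3}{n^2}\Big),\qquad \partial_n d_{n,p}=O(p/n),\qquad \partial_p d_{n,p}=O(\log n).
\end{equation}

\begin{theo}
\label{thm:rank}
Let $n\to\infty$ with $p/\log n\to\infty$ and $p=O(n/\log n)$. Then
\[
R=\min\big\{n,\ d_{n,p}+Z_n\sqrt{p\log n}\big\},
\]
where $Z_n$ converges in distribution to $N(0,1)$.
\end{theo}

Short cycles create linear dependencies, and we remove these first. Fix $A\subset[n]$ and start from $U=[n]$. As long as some element of $U\setminus A$ is a fixed point of some $\pi_j|_U$, delete it from $U$. Call a set $S\supset A$ \emph{$A$-stable} if no $\pi_j|_S$ has a fixed point outside $A$. An $A$-stable set never loses an element in this process. So the process ends at the largest $A$-stable set, which we denote by $W_A$. The \emph{core} is $W=W_\emptyset$, and $M=|W|$.

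A derangement is a permutation without fixed points. A uniform permutation of $[m]$ is a derangement with probability $\delta_m$, where $|\delta_m-e^{-1}|\le1/(m+1)!$.

\begin{lemm}
\label{lem:core}
Given $W$, the $\pi_j|_W$ are independent uniform derangements. If $p=o(n)$, then $M=nq+O_P(\sqrt p)$.
\end{lemm}
\begin{proof}
Let $G_S$ be the event that the elements outside $S$ can be deleted one at a time, each being a fixed point of some current restriction. For $S\supset A$, we have $W_A=S$ exactly when $G_S$ occurs and $S$ is $A$-stable. The event $G_S$ depends only on cycles disjoint from $S$, so by (\textbf{F}) it is independent of the $\pi_j|_S$. This proves the first claim. With $m=|S|\ge2$ and $a=|A|$, it also gives
\begin{equation}
\label{eq:ratio}
\P(W_A=S)=\P(W=S)\Big(\sum_{k=0}^{a}\binom ak\frac{\delta_{m-k}}{(m)_k\,\delta_m}\Big)^p .
\end{equation}
For $m>n/2$ and $a\in\{1,2\}$, the last factor is $e^{ap/m}(1+O(p/n^2))$.

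Next we bound $n-M$ crudely. The first $k$ deleted elements contain at least $k$ whole cycles, counted over all $j$, since each deletion completes one. For a fixed set of size $k\le n/2$, (\textbf{F}) shows that the number of cycles inside it is a sum of independent Bernoulli variables with mean at most $2pk/n$. Hence
\[
\P(n-M\ge k)\le\binom nk\frac{(2pk/n)^k}{k!}\le\Big(\frac{2e^2p}{k}\Big)^k\le2^{-k}\qquad(30p\le k\le n/2).
\]
Thus $\E(n-M)=O(p)$. Since $W_A\supset W$, we also have $\P(|W_A|>n/2)=1-O(2^{-n/2})$.

Now sum \eqref{eq:ratio} over $S\supset A$ with $|S|>n/2$. By symmetry, $\P(A\subset W\mid M)=(M)_a/(n)_a$, so
\[
\E\Big[\frac{(M)_a}{(n)_a}\,e^{ap/M}\,\I\{M>n/2\}\Big]=1+O(p/n^2),\qquad a=1,2 .
\]
Put $Y=(M/n)e^{p/M}\I\{M>n/2\}$. Since $(M)_2/(n)_2=(M/n)^2+O((n-M)/n^2)$, both $\E Y$ and $\E Y^2$ equal $1+O(p/n^2)$. Therefore $\E(Y-1)^2=O(p/n^2)$. The function $u\mapsto ue^{p/(nu)}$ equals $1$ at $q$, and for large $n$ its derivative is at least $\frac12$ on $[\frac12,1]$. Hence $M/n-q=O_P(\sqrt p/n)$.
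\end{proof}

On the core, almost the only linear dependencies come from the constant vector, which lies in every $\Fix(\pi_j)$.

\begin{lemm}
\label{lem:der}
Let $\pi_1,\pi_2,\dots$ be independent uniform derangements of $[m]$ with $D_1,D_2,\dots$ cycles. Put $R_l=\dim\sum_{j\le l}\Fix(\pi_j)$ and $T_l=1+\sum_{j\le l}(D_j-1)$. Then
\begin{equation}
\label{eq:moments}
\E D_1=H_m-1+O(1/m),\quad \operatorname{Var}D_1=\log m+O(1),\quad \E(D_1-\E D_1)^4=O(\log^2m).
\end{equation}
Moreover, with probability tending to one as $m\to\infty$, we have for all $l\ge1$
\[
0\le\min\{T_l,m\}-R_l\le5\log_2m,\qquad\text{and}\qquad R_l=m\ \text{ if }\ T_l\ge m+2\log_2m .
\]
\end{lemm}
\begin{proof}
\emph{Moments.} Counting cycles by length gives
\[
\E D_1=\sum_{k=2}^m\frac{\delta_{m-k}}{k\,\delta_m},\qquad \E D_1(D_1-1)=\sum_{\substack{k,k'\ge2\\k+k'\le m}}\frac{\delta_{m-k-k'}}{kk'\,\delta_m}=(H_m-1)^2+O(1).
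\]
These yield the mean and the variance. The fourth moment bound holds for a uniform permutation by (\textbf{F}), and it survives conditioning on an event of probability $\delta_m\ge\frac13$.

\emph{One subset.} If $R_l<m$, the matrix of cycle indicators also has rank less than $m$ modulo two. Then some nonempty $S\subset[m]$ meets every cycle of $\pi_1,\dots,\pi_l$ in an even number of points. In particular, $w=|S|$ is even.

Consider one unconditioned uniform permutation $\pi$ with $D$ cycles, and let $\cE_S$ be the event that all its cycles meet $S$ evenly. This means that all cycles of $\pi|_S$ have even length, and it implies that $\pi$ has no fixed point in $S$. By (\textbf{F}), for $\theta\in\{1,2\}$,
\[
\E\big[\theta^{D}\,\I\{\cE_S,\ \pi\text{ is a derangement}\}\big]=\alpha_\theta\beta_\theta ,
\]
where $\alpha_\theta$ accounts for $\pi|_S$ and $\beta_\theta$ for the cycles disjoint from $S$. By the exponential formula, $\alpha_\theta$ is the coefficient of $z^w$ in $(1-z^2)^{-\theta/2}$. So $\alpha_1=\binom{w}{w/2}2^{-w}\le0.8\,w^{-1/2}$ and $\alpha_2=1$. Inclusion and exclusion over the fixed points outside $S$ gives
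\[
\beta_\theta=\sum_{k=0}^{m-w}(-\theta)^k\binom{m-w}{k}\frac1{(m)_k}\prod_{i=w+1}^{m-k}\frac{i+\theta-1}{i}.
\]
Put $x=(w+1)/(m+1)$. Comparing sampling with and without replacement shows that $|(a)_k/(b)_k-(a/b)^k|\le k^2/b$ for integers $0\le a,k\le b$. Therefore
\[
\beta_1=\sum_k\frac{(-1)^k}{k!}\frac{(m-w)_k}{(m)_k}=e^{x-1}+O(1/m),
\]
\[
\beta_2=\frac1x\sum_k\frac{(-2)^k}{k!}\frac{(m-w)_k}{(m+1)_k}=\frac{e^{2x-2}+O(1/m)}{x}.
\]
Dividing by $\delta_m$, we obtain for a uniform \emph{derangement} and large $m$
\begin{align}
\P(\cE_S)&\le w^{-1/2} &&\text{if } w\le m/100,\label{eq:small}\\
\E\big[2^{D-1}\I\{\cE_S\}\big]&\le\frac{e^{2x-1}}{2x}\Big(1+\frac Cm\Big)\le e^{C(w/m-1/2)^2+C/m}&&\text{if } w>m/100.\label{eq:large}
\end{align}
The last step uses $u-\log(1+u)\le Cu^2$ for $u=2x-1\ge-0.98$.

\emph{All subsets.} Let $m/(2\log m)\le l\le2m/\log m$. By \eqref{eq:small}, the probability that some set of size at most $m/100$ meets all cycles evenly is at most
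\[
\sum_{2\le w\le\sqrt m}m^w2^{-l/2}+\sum_{\sqrt m<w\le m/100}\binom mw e^{-m/8}=O(m^{-2}),
\]
because $\binom mw\le(100e)^{m/100}\le e^{0.06m}$ in the second sum. For larger sets we use $\I\{T_l\ge m+t\}\le2^{1-m-t}\prod_{j\le l}2^{D_j-1}$. By \eqref{eq:large}, the probability that such a set exists and $T_l\ge m+t$ is at most
\[
2^{1-t}\sum_w\binom mw2^{-m}e^{Cl(w/m-1/2)^2+Cl/m}=O(2^{-t}).
\]
The sum is bounded by Hoeffding's inequality, since $l=o(m)$. Taking $t=2\log_2m$, we conclude that
\begin{equation}
\label{eq:full}
\P(R_l<m,\ T_l\ge m+2\log_2m)=O(m^{-2}).
\end{equation}

\emph{Conclusion.} Let $l^*$ be the first $l$ with $T_l\ge m+2\log_2m$. Each of the following holds with probability tending to one. By \eqref{eq:moments} and Chebyshev's inequality, $l^*$ lies in the range above. By a union bound in \eqref{eq:full}, $R_{l^*}=m$. Since $\E2^{D_j}\le3(m+1)$, we have $\max_{j\le m}D_j\le3\log_2m$. Together these give $T_{l^*}-R_{l^*}\le5\log_2m$. After the first one, each $\pi_j$ adds at most $D_j-1$ to the dimension, so $T_l-R_l$ is nonnegative and nondecreasing. This proves the claim for $l\le l^*$, and $R_l=m$ for larger $l$.
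\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
A vector is orthogonal to $\cV$ exactly when it sums to zero over every cycle. Its support then meets no cycle in exactly one point, so it is contained in $W$. Hence $n-R=M-R'$, where $R'=\dim\sum_j\Fix(\pi_j|_W)$.

By Lemma \ref{lem:core}, we may apply Lemma \ref{lem:der} to the $\pi_j|_W$, given $W$. Put $G=n-M+T_p$. With probability tending to one, $0\le\min\{G,n\}-R\le5\log_2n$, and $R=n$ if $G\ge n+2\log_2n$. Let $G'=\max\{G,n\}$ if $R=n$, and $G'=R$ otherwise. Then $R=\min\{n,G'\}$ and $G'=G+O_P(\log n)$.

By \eqref{eq:moments} and Lyapunov's theorem, $(T_p-p(H_M-2))/\sqrt{p\log n}$ is asymptotically standard normal. By Lemma \ref{lem:core}, $n-M+p(H_M-2)=d_{n,p}+O_P(\sqrt p)$. Both error terms are $o_P(\sqrt{p\log n})$, which completes the proof.
\end{proof}

\noindent\textbf{Remark:} Assume (\textbf{A1})--(\textbf{A3}) with $f=0$ and $\E[\beps\beps^T]=\sigma^2\mathbf I$. By \eqref{eq:null}, the risk is exactly $\sigma^2\E R/n$. In the range of Theorem \ref{thm:rank}, this is $(1+o(1))\sigma^2\min\{1,p\log n/n\}$. So the constant in the second term of \eqref{eq:oracle} cannot be lowered. For Gaussian noise, \eqref{eq:null} also gives the exact null law of the coefficient of determination $\rho^2$: it is the mixture of Beta$(\frac{R-1}2,\frac{n-R}2)$ over $R$. If $d=d_{n,p}$ satisfies $\limsup d/n<1$ in that range, then $(n\rho^2-d)/\sqrt{d(3-2d/n)}$ is asymptotically standard normal. This calibrates the likelihood ratio test for the presence of monotone effects.

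\subsection{Locating the Capacity}
We say that labels $b_1,\dots,b_n\in\{\pm1\}$ are \emph{separable} if some $\bv\in\cC$ has $b_iv_i>0$ for all $i$.

\begin{theo}
\label{thm:capacity}
Assume (\textbf{A1}) and (\textbf{A2}), and let $n\to\infty$ with $p=O(n/\log n)$. Let $\y$ have a density and be independent of $\bX$, and let $t\in\R$.
\begin{itemize}
\item[(i)] If $(d_{n,p}-n)/\sqrt n\to t$, then both $\P(\y\in\cC)$ and $\P(\cC=\R^n)$ converge to $\Phi(t)$.
\item[(ii)] If $(d_{n/2,p}-n/2)/\sqrt n\to t$, then uniformly random labels, independent of $\bX$, are separable with probability tending to $\Phi(2t/\sqrt3)$.
\item[(iii)] If $p\le(1-\eta)n/\log n$ for a fixed $\eta>0$, then with probability tending to one, $\y\notin\cC(\ba)$ for all $2^p$ choices of directions $\ba\in\{\pm1\}^p$.
\end{itemize}
\end{theo}

Thus freeing the directions, as SLIM does, leaves the interpolation threshold unchanged to first order. To pass from one response to all responses, we need the following lemma.

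\begin{lemm}
\label{lem:sprinkle}
Let $\cD\subset\R^n$ be a fixed polyhedral cone with standard Gaussian measure at least $\eta>0$. Under (\textbf{A1}) and (\textbf{A2}),
\[
\P\big(\cD+\cM(\x^1)+\cdots+\cM(\x^k)\ne\R^n\big)\le C\sqrt{\log(1/\eta)/k}.
\]
\end{lemm}
\begin{proof}
Let $U$ consist of $\mathbf 0$ and the unit vectors in the polar cone of $\cD$. The function $\bw\mapsto\sup_{\bu\in U}\langle\bu,\bw\rangle$ is $1$-Lipschitz and vanishes on $\cD$. By Gaussian concentration, its Gaussian mean is at most $\sqrt{2\log(1/\eta)}$.

The cone $\cM(\x^j)$ contains the vector $\bs^j$ of signs of $x_{ij}$ minus a population median, and all these signs are independent and uniform. Symmetrization, contraction and the comparison of Rademacher with Gaussian averages \cite[Chapters 4 and 6]{leta91} give
\[
\E\sup_{\bu\in U}\Big[\E\langle\bu,\bs^1\rangle_+-\frac1k\sum_{j\le k}\langle\bu,\bs^j\rangle_+\Big]\le\frac2k\,\E\sup_{\bu\in U}\Big\langle\bu,\sum_{j\le k}\bs^j\Big\rangle\le C\sqrt{\frac{\log(1/\eta)}k}.
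\]
If the sum of cones is not $\R^n$, some unit $\bu\in U$ has $\langle\bu,\bs^j\rangle\le0$ for all $j$. The supremum on the left is then at least $c$, by Khintchine's inequality. It is always nonnegative, so Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
Write $\cC_p$ for the cone $\cC$ built from the first $p$ predictors.

(i) Proper subspaces have Lebesgue measure zero, so \eqref{eq:null} gives
\begin{equation}
\label{eq:exact}
\P(\y\in\cC_p)=\P(R=n)
\end{equation}
for all $n$, $p$ and every density of $\y$. Since $p\log n\sim n$, the limit is $\Phi(t)$ by Theorem \ref{thm:rank}. Now take $\y$ standard Gaussian and $k=\lceil\log n\rceil$. The cone $\cC_{p-k}$ has Gaussian measure at least $\eta$ with probability at least $\P(\y\in\cC_{p-k})-\eta$. By Lemma \ref{lem:sprinkle},
\begin{equation}
\label{eq:sandwich}
\P(\y\in\cC_{p-k})-\eta-C\sqrt{\log(1/\eta)/k}\ \le\ \P(\cC_p=\R^n)\ \le\ \P(\y\in\cC_p).
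\end{equation}
By \eqref{eq:dexp}, $d_{n,p-k}=d_{n,p}+o(\sqrt n)$. Let $n\to\infty$ and then $\eta\to0$.

(ii) Let $\cO=\{\bv:b_iv_i\ge0\text{ for all }i\}$. If $\cC$ contains an interior point of $\cO$, then $\cC-\cO=\R^n$. Conversely, if $(b_i)_{i\le n}\in\cC-\cO$, then $\cC$ contains an interior point of $\cO$. So the labels are separable exactly when $\cC-\cO=\R^n$.

Write each coordinate of a vector in $\cO$ as the difference of two variables, which form a block of size two ordered by $b_i$. In Theorem \ref{thm:identity}, this difference becomes either free or zero, each with probability $\frac12$. Take $\y$ standard Gaussian and independent of everything else. It follows that $\P(\y\in\cC-\cO)$ is the probability that the coordinate projection of $\cV$ to a uniformly random set $S\subset[n]$ is all of $\R^S$.

By (\textbf{F}), this projection is a copy of \eqref{eq:V} with $N=|S|\sim\mathrm{Bin}(n,\frac12)$ samples. By \eqref{eq:dexp}, $d_{N,p}=d_{n/2,p}+o_P(\sqrt n)$ and $p\log N\sim n/2$. Theorem \ref{thm:rank} and the central limit theorem for $N$ give
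\[
\P(\y\in\cC-\cO)\to\P\big(t+Z/\sqrt2-Z'/2\ge0\big)=\Phi(2t/\sqrt3),
\]
with $Z,Z'$ independent standard normal. Finally, \eqref{eq:sandwich} holds with $\cC_p-\cO$ and $\cC_{p-k}-\cO$ in place of $\cC_p$ and $\cC_{p-k}$, by the same proof.

(iii) Each $\cC(\ba)$ has the law of $\cC$, so by \eqref{eq:exact} the failure probability is at most $2^p\P(R=n)$. By (\textbf{F}), $R-1$ is at most a sum of independent Bernoulli variables with mean $p(H_n-1)\le(1-\eta)n$. Chernoff's bound gives $\P(R=n)\le e^{-c\eta^2n}$ for large $n$, and $p=o(n)$.
\end{proof}

\section{Numerical Examples}
\label{sec:num}
The two examples below are direct calculations, and we report no simulations.

First take $n=3$ and $p=2$. Modulo constants, the six monotone cones are planar sectors of $60^\circ$. The sum of two independent ones has angle $60^\circ$, $120^\circ$, $180^\circ$ or $360^\circ$, with probabilities $\frac16,\frac13,\frac13,\frac16$. A Gaussian response is therefore interpolated with probability $\frac{17}{36}$. On the other hand, $R=3$ when one of the permutations is the identity ($11$ pairs) or when they are distinct transpositions ($6$ pairs). This again gives $\frac{17}{36}$, in agreement with \eqref{eq:exact}.

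Next take $n=500$, the largest sample size in the experiments of \cite{chba17}. For $p=88$ we have $q\approx0.803$ and $d_{n,p}\approx501$. The asymptotic formula thus places exact interpolation at about $88$ independent predictors, far below the $500$ predictors in those experiments. This illustrates why a selection step must precede the monotone fit.

\section{Conclusions}
\label{sec:conc}
In this paper, we showed that independent random monotone constraints can be replaced, exactly in distribution, by random categorical factors. For independent predictors, the univariate oracle inequalities of isotonic regression then add up without loss in every dimension, and the capacity of AIMs can be found down to its Gaussian fluctuations. A change of measure extends the risk bounds to dependent predictors and to the second step of SLIM.

Some questions remain open. Our risk bounds concern the fitted values rather than the individual components, and the rates in Corollary \ref{cor:rates} carry a factor $(\log n)^{2/3}$. The estimator $\hat{\bmu}_s$ is defined by exhaustive search. For general dependent predictors, we have proved neither the logarithmic cost per constant piece nor the location of the capacity.

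\begin{thebibliography}{99}
\small
\bibitem{almt14} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.
\bibitem{bacc89} P. Bacchetti. Additive isotonic models. \emph{J. Amer. Statist. Assoc.}, 1989.
\bibitem{ball86} F. Ball. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. \emph{Adv. Appl. Probab.}, 1986.
\bibitem{bell18} P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.}, 2018.
\bibitem{chgs15} S. Chatterjee, A. Guntuboyina and B. Sen. On risk bounds in isotonic and other shape restricted regression problems. \emph{Ann. Statist.}, 2015.
\bibitem{chba17} S. Chen and A. Banerjee. Sparse linear isotonic models. arXiv:1710.05989, 2017.
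\bibitem{cove65} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic Computers}, 1965.
\bibitem{duma02} O. Dubois and J. Mandler. The 3-XORSAT threshold. \emph{FOCS}, 2002.
\bibitem{fame12} Z. Fang and N. Meinshausen. LASSO isotone for high-dimensional additive isotonic regression. \emph{J. Comput. Graph. Statist.}, 2012.
\bibitem{guse18} A. Guntuboyina and B. Sen. Nonparametric shape-restricted regression. \emph{Statist. Sci.}, 2018.
\bibitem{hawe18} Q. Han and J. A. Wellner. Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542, 2018.
\bibitem{kabl23} Z. Kabluchko. An identity for the coefficients of characteristic polynomials of hyperplane arrangements. \emph{Discrete Comput. Geom.}, 2023.
\bibitem{kavz17} Z. Kabluchko, V. Vysotsky and D. Zaporozhets. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. \emph{Geom. Funct. Anal.}, 2017.
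\bibitem{klsw11} C. J. Klivans and E. Swartz. Projection volumes of hyperplane arrangements. \emph{Discrete Comput. Geom.}, 2011.
\bibitem{leta91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{mayu07} E. Mammen and K. Yu. Additive isotone regression. \emph{IMS Lecture Notes Monogr. Ser.} 55, 179--195, 2007.
\bibitem{mctr13} M. B. McCoy and J. A. Tropp. The achievable performance of convex demixing. arXiv:1309.7478, 2013.
\bibitem{meye13} M. C. Meyer. Semi-parametric additive constrained regression. \emph{J. Nonparametr. Stat.}, 2013.
\bibitem{mosa22} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem{piso16} B. Pittel and G. B. Sorkin. The satisfiability threshold for $k$-XORSAT. \emph{Combin. Probab. Comput.}, 2016.
\bibitem{ren26} H. Ren. Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448, 2026.
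\bibitem{rued13} C. Rueda. Degrees of freedom and model selection in semiparametric additive monotone regression. \emph{J. Multivariate Anal.}, 2013.
\bibitem{sogp19} J. A. Soloff, A. Guntuboyina and J. Pitman. Distribution-free properties of isotonic regression. \emph{Electron. J. Stat.}, 2019.
\bibitem{ande54} E. Sparre Andersen. On the fluctuations of sums of random variables II. \emph{Math. Scand.}, 1954.
\bibitem{spit56} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 1956.
\bibitem{tazh19} Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. \emph{Ann. Statist.}, 2019.
\bibitem{wend62} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 1962.
\bibitem{zhan02} C.-H. Zhang. Risk bounds in isotonic regression. \emph{Ann. Statist.}, 2002.
\end{thebibliography}

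\end{document}
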